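# A Short Leave-One-Antenna-Out Analysis for Nonlinear One-Bit Precoding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the large-system law of convex-relaxation-then-quantization (CRQ) one-bit precoding, which Wu, Ma, Liu, and Clerckx obtained through approximate message passing (AMP). The setting is theirs: a real i.i.d. Gaussian channel, binary symbols, any limiting user-to-antenna ratio in $(0,\infty)$, and positive regularization parameters. So is the conclusion: almost surely, the received signals follow a scalar model with additive Gaussian distortion. By rotational invariance, only a gain and a power need to be computed. We find both, together with the fixed-point equations, by removing one antenna from the system. The proof uses neither state evolution nor a Gaussian min–max theorem.

***Index Terms***— Asymptotic analysis, leave-one-out method, nonlinear one-bit precoding, rotational invariance.

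## 1. Introduction

One-bit digital-to-analog converters lower the cost and power consumption of large antenna arrays, but they leave each antenna with only two output values. A simple response is to quantize a linear precoder. The signal before quantization is then explicit, and the performance can be computed by random matrix methods [4].

Nonlinear precoders such as SQUID [3] instead quantize the solution of a convex program. They are harder to analyze, because the quantized solution passes through the same channel on which it implicitly depends. Wu, Ma, Liu, and Clerckx [1], [2] resolved this for CRQ precoding. They construct an AMP iteration, prove that it approaches the optimizer, and append a further iteration to account for the quantizer.

In this paper, we prove their result [1, Theorem 1] directly and under the same assumptions. The main observation concerns a Lipschitz random map with a rotation-invariant law. When its input is perturbed in an independent Gaussian direction, its response along that direction is asymptotically linear, with a slope given by a single inner product. Applied to one column of the channel matrix, this yields three scalar identities that determine all the constants. We also prove that these constants are well defined, so no lemma of [1], [2] is assumed.

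## 2. System Model and Problem Formulation

A base station with $N$ antennas sends a symbol vector $\mathbf s\in\mathbb R^K$ to $K$ users, who observe
$$\mathbf y=\mathbf H\mathbf x_T+\mathbf n .$$
Here $\mathbf H\in\mathbb R^{K\times N}$ has rows $\mathbf h_k^T$, the transmit signal $\mathbf x_T$ lies in $\{-1,1\}^N$, and $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent noise. Scalar functions act on vectors entrywise, and $\operatorname{sgn}(0)=1$.

**Definition 1** (CRQ precoding [1]). Fix $\rho>0$ and $\lambda>0$, and let $(\hat a,\hat{\mathbf x})$ solve
$$\min_{a,\mathbf x}\ \frac1N\|\mathbf s-\mathbf H\mathbf x\|^2+\frac\rho N\|\mathbf x\|^2+\lambda a^2\quad\text{s.t.}\quad\|\mathbf x\|_\infty\le a. \tag{1}$$
The precoder transmits $\mathbf x_T=\operatorname{sgn}(\hat{\mathbf x})$.

**Remark 1.** SQUID has $\rho=0$. This boundary case is covered neither by [1, Theorem 1] nor by the present proof.

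## 3. Main Results

### 3.1. Preliminaries

**Assumption 1.** The systems are indexed by $N$, and:

(i) $K/N\to\delta\in(0,\infty)$ as $N\to\infty$;

(ii) $\mathbf H$ has i.i.d. $\mathcal N(0,1/K)$ entries;

(iii) $\mathbf s$ is uniform on $\{-1,1\}^K$ and independent of $\mathbf H$.

Throughout, $Z\sim\mathcal N(0,1)$. We write $\mathcal P_{[-a,a]}$ for the projection onto $[-a,a]$, set $\eta_a(x;\gamma)=\mathcal P_{[-a,a]}(x/(1+\gamma))$, and denote its derivative in $x$ by $\eta_a'$. Two lemmas define the constants in the theorem.

**Lemma 1.** *For each $a\ge0$, the system*
$$\tau^2=1+\delta^{-1}\mathbb E[\eta_a^2(\tau Z;\gamma)], \tag{2a}$$
$$\rho=\gamma\big(1-\delta^{-1}\mathbb E[\eta_a'(\tau Z;\gamma)]\big) \tag{2b}$$
*has exactly one solution $(\tau_a,\gamma_a)\in(0,\infty)^2$.*

The expectation in (2b) is not displayed in [1]; compare [2, Eq. (27b)].

*Proof.* Existence is obtained in Section 4.1. For uniqueness, put $b=\tau/(1+\gamma)$ and $X(b)=\mathcal P_{[-a,a]}(bZ)$. Then (2a) forces
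$$\tau=\tau(b):=\big(1+\delta^{-1}\mathbb E[X(b)^2]\big)^{1/2},\qquad \gamma=\gamma(b):=\tau(b)/b-1 .$$
Since $(\tau(b)/b)^2=b^{-2}+\delta^{-1}\mathbb E[\min(Z^2,a^2/b^2)]$, we have $\gamma'(b)<0$, so $\{b>0:\gamma(b)>0\}$ is an interval. On it, Gaussian integration by parts turns (2b) into
$$\frac{\rho}{\gamma(b)}+c(b)=1,\qquad c(b):=\frac{\mathbb E[ZX(b)]}{\delta\,\tau(b)}. \tag{3}$$
With $\mu=\mathbb E[Z^2\mathbf 1\{b|Z|<a\}]$, differentiation gives
$$\tau'=\frac{b\mu}{\delta\tau},\qquad c'=\frac{\mu}{\delta\tau}\Big(1-\frac{c}{1+\gamma}\Big).$$
At any root of (3) we have $c<1$, so the left-hand side of (3) has a strictly positive derivative there. If a root were followed by another, the first one following it would have a nonpositive derivative. Hence there is at most one root. ∎

**Lemma 2.** *The function*
$$f(a)=\delta\rho(\tau_a^2-1)+\delta\rho^2\tau_a^2\gamma_a^{-2}+\lambda a^2$$
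*is continuous and strongly convex on $[0,\infty)$, and its minimizer $a^*$ is positive.*

The proof is in Section 4.2.

### 3.2. Main Results

Set $(\tau_*,\gamma_*)=(\tau_{a^*},\gamma_{a^*})$ and
$$\hat X=\eta_{a^*}(\tau_*Z;\gamma_*),\qquad \bar\alpha=\sqrt{\frac2\pi}\,\frac1{\delta\tau_*},\qquad \bar\beta=\frac1\delta\,\mathbb E\big[(\bar\alpha|\hat X|-1)^2\big].$$
A function $\psi$ is pseudo-Lipschitz if $|\psi(\mathbf u)-\psi(\mathbf v)|\le C(1+\|\mathbf u\|+\|\mathbf v\|)\|\mathbf u-\mathbf v\|$ for some constant $C$.

**Theorem 1** ([1, Theorem 1]). *Let $\rho,\lambda>0$ and let Assumption 1 hold. For every pseudo-Lipschitz $\psi:\mathbb R^2\to\mathbb R$, the CRQ precoder satisfies*
$$\frac1K\sum_{k=1}^K\psi(\mathbf h_k^T\mathbf x_T,s_k)\xrightarrow{a.s.}\mathbb E\big[\psi(\bar\alpha S+\bar\beta^{1/2}Z,\,S)\big], \tag{4}$$
*where $S$ is uniform on $\{-1,1\}$ and independent of $Z$.*

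The proof is in Section 4. For $\sigma>0$, take $\psi(u,s)=Q(su/\sigma)$, where $Q$ is the standard Gaussian tail function. Bounded convergence then recovers the limiting symbol error probability $Q\big(\bar\alpha/\sqrt{\bar\beta+\sigma^2}\big)$ of sign detection [1, Corollary 1].

We close this section with the nearest earlier work. Two reductions below come from [1], [2]: freezing the amplitude $a$, and approximating the sign by Lipschitz functions. What we replace is the analysis at fixed $a$. In [1], [2], it requires the state evolution theorem and a proof that AMP converges to the optimizer. X. Ma et al. [5] treat fixed $a$ by developing a new Gaussian min–max theorem for the quantized problem.

Removing a variable is the idea of the cavity method [6]. El Karoui [7] made it rigorous for regression by removing both an observation and a predictor, and Hu and Lu [8] used leave-one-out analysis for box-constrained detection. Another route differentiates the optimizer and controls the resulting traces [9], [10]. Here only a column is removed, and no Hessian, active set, or trace has to be analyzed.

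Lemma 3 below is what permits this. It is related to two known estimates of the divergence of a map: by a random finite difference [11], and by the inner product of input and output, whose error is given by the second-order Stein formula [12]. We compare the two estimates directly by rotating a pair of vectors, a device familiar from the Maurey–Pisier argument [13].

## 4. Proof of Theorem 1

For $\mathbf u,\mathbf v\in\mathbb R^K$, write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^T\mathbf v/K$. Matrix norms are operator norms unless stated otherwise. We use three standard facts, in which $\mathbf g$ is any vector with i.i.d. $\mathcal N(0,1/K)$ entries.

- **(F1)** If $T$ is $C$-Lipschitz, then $\mathbb P(|T(\mathbf g)-\mathbb ET(\mathbf g)|>t)\le2e^{-Kt^2/(2C^2)}$ for $t>0$ [14, Theorem 5.6].
- **(F2)** $\mathbb P(\|\mathbf H\|>1+\sqrt{N/K}+t)\le e^{-Kt^2/2}$ for $t>0$ [15, Theorem II.13]. Thus each moment of $\|\mathbf H\|$ is bounded, and $\|\mathbf H\|$ exceeds $M:=2+\delta^{-1/2}$ with exponentially small probability.
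- **(F3)** If $T$ is locally Lipschitz with a polynomially bounded gradient, then $\mathbb E[\mathbf g\,T(\mathbf g)]=K^{-1}\mathbb E[\nabla T(\mathbf g)]$ (integration by parts).

The proof has three steps.

*Step 1: Remove one antenna at fixed amplitude.* For $a\ge0$, define
$$\mathbf x_a(\mathbf A,\mathbf v)=\arg\min_{\|\mathbf x\|_\infty\le a}\ \|\mathbf v-\mathbf A\mathbf x\|^2+\rho\|\mathbf x\|^2 .$$
Let $\mathbf x_a=\mathbf x_a(\mathbf H,\mathbf s)$, and let $f_N(a)$ be the objective of (1) at $(a,\mathbf x_a)$.

**Proposition 1.** *Fix $a\ge0$ and a Lipschitz function $\varphi:[-a,a]\to\mathbb R$. Put $X_a=\eta_a(\tau_aZ;\gamma_a)$ and $\alpha_\varphi=\mathbb E[Z\varphi(X_a)]/(\delta\tau_a)$. Under Assumption 1, almost surely:*

(i) $\frac1N\sum_i\varphi(x_{a,i})\to\mathbb E[\varphi(X_a)]$;

(ii) $\langle\mathbf s,\mathbf H\varphi(\mathbf x_a)\rangle\to\alpha_\varphi$ *and* $\frac1K\|\mathbf H\varphi(\mathbf x_a)\|^2\to\alpha_\varphi^2+\frac1\delta\mathbb E[(\varphi(X_a)-\alpha_\varphi X_a)^2]$;

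(iii) $f_N(a)\to f(a)$.

*Step 2: Optimize the amplitude and quantize.* This gives the gain and power of the noiseless received signal.

**Proposition 2.** *Under Assumption 1, almost surely $\langle\mathbf s,\mathbf H\mathbf x_T\rangle\to\bar\alpha$ and $\frac1K\|\mathbf H\mathbf x_T\|^2\to\bar\alpha^2+\bar\beta$.*

*Step 3: Recover the distribution by symmetry.*

**Proposition 3.** *Under Assumption 1, on an enlarged probability space there are vectors $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_K)$, independent of $\mathbf s$ for each $N$, such that*
$$\tfrac1K\|\mathbf H\mathbf x_T-\bar\alpha\mathbf s-\bar\beta^{1/2}\mathbf w\|^2\xrightarrow{a.s.}0 .$$

These results imply Theorem 1. By Propositions 2 and 3, the pseudo-Lipschitz bound, and Cauchy–Schwarz, the left-hand side of (4) differs from $\frac1K\sum_k\psi(\bar\alpha s_k+\bar\beta^{1/2}w_k,s_k)$ by a term that vanishes almost surely. This is an average of i.i.d. variables with all moments finite, so its fourth central moment is $O(K^{-2})$. The Borel–Cantelli lemma gives (4).

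### 4.1. Proof of Proposition 1

Replacing $(\mathbf H,\mathbf s)$ by $(\operatorname{diag}(\mathbf s)\mathbf H,\mathbf 1)$ preserves the law of the channel and every quantity in the proposition. We may therefore take $\mathbf s$ deterministic, with $\|\mathbf s\|^2=K$.

For random scalars, vectors, or matrices, $V=O(c_K)$ will mean that $(\mathbb E\|V\|^q)^{1/q}\le C_qc_K$ for every $q\ge1$. Such bounds multiply, by Hölder's inequality. We write $V\simeq V'$ if $\mathbb E(V-V')^2\to0$.

**Lemma 3** (Linear response). *Let $F:\mathbb R^K\to\mathbb R^K$ be a random map with Lipschitz constant $L=O(1)$ and with $F(\mathbf s)=O(\sqrt K)$. Suppose that $\mathbf U^TF(\mathbf U\,\cdot)$ has the same law as $F$ for every orthogonal matrix $\mathbf U$. Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_K/K)$ be independent of $F$, and set*
$$D(t)=\mathbf g^TF(\mathbf s-t\mathbf g)-\mathbf g^TF(\mathbf s)+t\langle\mathbf s,F(\mathbf s)\rangle .$$
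*Then $\sup_{|t|\le a}|D(t)|\simeq0$ for each fixed $a$.*

*Proof.* Fix $t$ and consider the rotation
$$\mathbf U=e^{\mathbf B},\qquad \mathbf B=\frac tK(\mathbf s\mathbf g^T-\mathbf g\mathbf s^T).$$
As $\mathbf B$ is skew-symmetric, $\|\mathbf U-\mathbf I-\mathbf B\|\le\|\mathbf B\|^2/2=O(K^{-1})$. Together with $\mathbf g^T\mathbf s=O(1)$ and $\|\mathbf g\|^2=1+O(K^{-1/2})$, this gives
$$\mathbf U\mathbf s=\mathbf s-t\mathbf g+O(K^{-1/2}),\qquad \mathbf U\mathbf g=\mathbf g+\frac tK\mathbf s+O(K^{-1}).$$
Put $\xi=\mathbf g^TF(\mathbf s)$. The bounds on $F$ now imply
$$(\mathbf U\mathbf g)^TF(\mathbf U\mathbf s)=\xi+D(t)+O(K^{-1/2}). \tag{5}$$

Given $\mathbf g$, the matrix $\mathbf U$ is fixed, so the left-hand side of (5) has the same law as $\xi$. Moreover, $\xi=O(1)$ by independence, and $D(t)=O(1)$ by the bounds on $F$. Taking second moments in (5) therefore yields
$$\mathbb E[D(t)^2]=-2\,\mathbb E[\xi D(t)]+O(K^{-1/2}).$$
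Since $\|\nabla_{\mathbf g}D(t)\|\le2L|t|\,\|\mathbf g\|$ almost everywhere, (F3) applied conditionally on $F$ gives
$$\mathbb E[\xi D(t)]=K^{-1}\mathbb E\big[F(\mathbf s)^T\nabla_{\mathbf g}D(t)\big]=O(K^{-1/2}).$$
Hence $D(t)\simeq0$ for each $t$.

Finally, $D$ is Lipschitz in $t$ with constant $L\|\mathbf g\|^2+\|F(\mathbf s)\|/\sqrt K=O(1)$. The uniform statement follows by taking a finite grid in $[-a,a]$, letting $K\to\infty$, and then refining the grid. ∎

From now on, write
$$\mathbf x=\mathbf x_a,\qquad \mathbf r=\mathbf s-\mathbf H\mathbf x,\qquad \mathbf u=\mathbf H\varphi(\mathbf x).$$

**Concentration.** The point $\mathbf z=\mathbf x_a(\mathbf A,\mathbf v)$ satisfies the optimality condition
$$(\mathbf z'-\mathbf z)^T\big[\mathbf A^T(\mathbf v-\mathbf A\mathbf z)-\rho\mathbf z\big]\le0\quad\text{whenever }\|\mathbf z'\|_\infty\le a. \tag{6}$$
Take $\mathbf z'=\mathbf x_a(\mathbf A',\mathbf v')$, add the corresponding condition for $\mathbf z'$, and drop the term $\|\mathbf A(\mathbf z-\mathbf z')\|^2$. By Cauchy–Schwarz,
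$$\rho\|\mathbf z-\mathbf z'\|\le\big\|\mathbf A^T(\mathbf v-\mathbf A\mathbf z')-\mathbf A'^T(\mathbf v'-\mathbf A'\mathbf z')\big\|. \tag{7}$$

Let $T$ be either $\frac1N\sum_i\varphi(x_i)$ or an entry of the Gram matrix of $(\mathbf s,\mathbf r,\mathbf u)$ under $\langle\cdot,\cdot\rangle$. On $\{\|\mathbf H\|\le M\}$, (7) shows that $\mathbf H\mapsto\mathbf x$ is Lipschitz with constant $(\sqrt K+2Ma\sqrt N)/\rho$. On this set, $T$ is therefore bounded and Lipschitz in the Frobenius norm, with constants independent of $N$.

Extend this restriction of $T$ to all matrices, keeping both constants, and apply (F1). By (F2), $T=O(1)$ and $T$ equals its extension outside an event of exponentially small probability. Consequently,
$$T-\mathbb ET\to0\quad\text{almost surely and in }L^2. \tag{8}$$

It remains to identify the limits of the expectations. They are bounded, so it suffices to consider an arbitrary subsequence along which the expected Gram matrix converges.

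The limit $\nu$ of $\langle\mathbf s,\mathbf r\rangle$ is positive. Indeed, (6) with $\mathbf z'=\mathbf 0$, followed by Cauchy–Schwarz applied to $\mathbf s=\mathbf r+\mathbf H\mathbf x$, gives
$$\mathbf s^T\mathbf r\ge\|\mathbf r\|^2+\rho\|\mathbf x\|^2\ge\frac{K}{1+\|\mathbf H\|^2/\rho}.$$
We may thus write the limiting Gram matrix of $(\mathbf s,\mathbf r,\mathbf u)$ as
$$\boldsymbol\Sigma=\begin{pmatrix}1&\nu&\alpha\\ \nu&\nu^2\tau^2&\nu m\\ \alpha&\nu m&p\end{pmatrix},$$
where $\tau\ge1$ by Cauchy–Schwarz. Define $\gamma=\rho/\nu>0$.

**Removing one antenna.** Split $\mathbf H=[\mathbf g,\mathbf G]$, where $\mathbf g$ is the first column, and define
$$R(\mathbf v)=\mathbf v-\mathbf G\,\mathbf x_a(\mathbf G,\mathbf v),\qquad F(\mathbf v)=\mathbf G\,\varphi(\mathbf x_a(\mathbf G,\mathbf v)).$$
Both maps are independent of $\mathbf g$ and satisfy the hypotheses of Lemma 3. The bounds follow from (7) and (F2). The invariance holds because $\mathbf x_a(\mathbf G,\mathbf U\mathbf v)=\mathbf x_a(\mathbf U^T\mathbf G,\mathbf v)$ and $\mathbf U^T\mathbf G$ has the law of $\mathbf G$.

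With $x_1$ held at its optimal value, the other coordinates of $\mathbf x$ solve the smaller problem with target $\mathbf s-x_1\mathbf g$. This gives the exact identities
$$\mathbf r=R(\mathbf s-x_1\mathbf g),\qquad \mathbf u=F(\mathbf s-x_1\mathbf g)+\varphi(x_1)\mathbf g .$$
In particular, $\mathbf r-R(\mathbf s)$ and $\mathbf u-F(\mathbf s)$ are $O(1)$, so the Gram matrix of $(\mathbf s,R(\mathbf s),F(\mathbf s))$ also tends to $\boldsymbol\Sigma$ in $L^2$. Lemma 3 is uniform in $t$, so it applies at the random point $t=x_1$:
$$\mathbf g^T\mathbf r\simeq\mathbf g^TR(\mathbf s)-\nu x_1,\qquad \mathbf g^T\mathbf u\simeq\mathbf g^TF(\mathbf s)-\alpha x_1+\varphi(x_1). \tag{9}$$
Condition (6) in the first coordinate, combined with (9), determines $x_1$:
$$x_1=\mathcal P_{[-a,a]}\Big(x_1+\frac{\mathbf g^T\mathbf r-\rho x_1}{\rho+\nu}\Big)\simeq\mathcal P_{[-a,a]}\Big(\frac{\mathbf g^TR(\mathbf s)}{\rho+\nu}\Big). \tag{10}$$

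Given $\mathbf G$, the vector $(\mathbf g^T\mathbf s,\mathbf g^TR(\mathbf s),\mathbf g^TF(\mathbf s))$ is centered Gaussian, and its covariance is the Gram matrix just considered. It therefore converges in distribution to $(W_1,W_2,W_3)\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Write $W_2=\nu\tau Z$, so that
$$\mathbb E[W_1\mid Z]=Z/\tau,\qquad \mathbb E[W_3\mid Z]=mZ/\tau. \tag{11}$$
By (10), $x_1$ converges jointly with this vector to $X:=\eta_a(\tau Z;\gamma)$.

**Three scalar identities.** Permuting the columns of $\mathbf H$ permutes the entries of $\mathbf x$ and leaves $\mathbf r$ and $\mathbf u$ unchanged. Hence
$$\frac KN\,\mathbb E\langle\mathbf v,\mathbf u\rangle=\mathbb E\big[\varphi(x_1)\,\mathbf g^T\mathbf v\big]\qquad\text{for }\mathbf v\in\{\mathbf s,\mathbf r,\mathbf u\}.$$
By (9), the variables on the right are bounded in $L^2$, so we may pass to the limit. With $Y=\varphi(X)$, (9) and (11) give, in turn,
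$$\delta\alpha=\mathbb E[ZY]/\tau, \tag{12a}$$
$$\delta m=\tau\,\mathbb E[ZY]-\mathbb E[XY]=\delta\tau^2\alpha-\mathbb E[XY], \tag{12b}$$
$$\delta p=\delta m\alpha-\alpha\,\mathbb E[XY]+\mathbb E[Y^2]. \tag{12c}$$

The numbers $\nu,\tau,\gamma$ do not involve $\varphi$, and the same subsequence serves for $\varphi(t)=t$. For that choice, $\mathbf u=\mathbf s-\mathbf r$, so $\alpha=1-\nu$ and $m=1-\nu\tau^2$. Then (12b) becomes $\tau^2=1+\mathbb E[X^2]/\delta$, which is (2a). Likewise, (12a) becomes
$$1-\frac\rho\gamma=\frac{\mathbb E[ZX]}{\delta\tau}=\frac1\delta\,\mathbb E[\eta_a'(\tau Z;\gamma)],$$
which is (2b). This proves the existence part of Lemma 1. By uniqueness, $(\tau,\gamma)=(\tau_a,\gamma_a)$ whichever subsequence was chosen.

Now return to general $\varphi$. Part (i) follows from (8) and $\mathbb E[\frac1N\sum_i\varphi(x_i)]=\mathbb E[\varphi(x_1)]\to\mathbb E[\varphi(X_a)]$. For part (ii), (12a) says that $\alpha=\alpha_\varphi$. Substituting (12b) and then (2a) into (12c) gives
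$$\delta p=\delta\tau^2\alpha^2-2\alpha\,\mathbb E[XY]+\mathbb E[Y^2]=\delta\alpha^2+\mathbb E[(Y-\alpha X)^2].$$
For part (iii), apply (i) to $t\mapsto t^2$ to obtain
$$f_N(a)=\frac KN\langle\mathbf r,\mathbf r\rangle+\frac\rho N\|\mathbf x\|^2+\lambda a^2\xrightarrow{a.s.}\frac{\delta\rho^2\tau_a^2}{\gamma_a^2}+\rho\,\mathbb E[X_a^2]+\lambda a^2=f(a).\qquad∎$$

### 4.2. Proofs of Lemma 2 and Proposition 2

*Proof of Lemma 2.* The function $f_N(a)-\lambda a^2$ is convex, since it is a partial minimum of a convex function over a convex set. By Proposition 1(iii), $f$ is strongly convex, and hence continuous on $(0,\infty)$.

Expand $\|\mathbf s-\mathbf H\mathbf x\|^2$. Using $\mathbf x^T\mathbf H^T\mathbf s\le a\|\mathbf H^T\mathbf s\|_1$ for the lower bound and the feasible point $a\operatorname{sgn}(\mathbf H^T\mathbf s)$ for the upper bound, we get
$$0\le f_N(a)-\frac KN+\frac{2a}N\|\mathbf H^T\mathbf s\|_1\le(\|\mathbf H\|^2+\rho+\lambda)a^2 .$$
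The entries of $\mathbf H^T\mathbf s$ are i.i.d. standard Gaussian, so $f(a)=\delta-2\sqrt{2/\pi}\,a+O(a^2)$. Thus $f$ is continuous at $0$ and has negative slope there. Its minimizer therefore exists, is unique, and is positive. ∎

*Proof of Proposition 2.* Put $\mathbf x^*=\mathbf x_{a^*}$ and fix $\epsilon\in(0,a^*)$. Almost surely, $f_N(a^*\pm\epsilon)>f_N(a^*)$ for all large $N$. Since $\hat a$ minimizes the convex function $f_N$, this forces $|\hat a-a^*|\le\epsilon$, and
$$\frac\rho N\|\mathbf x^*-\hat{\mathbf x}\|^2\le f_N(a^*)-f_N(\hat a)\le\max_\pm f_N(a^*\pm\epsilon)-f_N(a^*).$$
The first inequality comes from expanding the quadratic objective of (1) about its constrained minimizer. The second compares the slopes of $f_N$ on the two sides of $a^*$. Letting $N\to\infty$ and then $\epsilon\to0$ along a sequence, we obtain
$$\tfrac1N\|\hat{\mathbf x}-\mathbf x^*\|^2\xrightarrow{a.s.}0. \tag{13}$$

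Next let $\varphi_\epsilon(t)=\mathcal P_{[-1,1]}(t/\epsilon)$. For all real $t,t'$,
$$|\operatorname{sgn}(t')-\varphi_\epsilon(t)|\le1-|\varphi_\epsilon(t)|+2|t-t'|/\epsilon .$$
By (F2), (13), and Proposition 1(i), almost surely
$$\limsup_{N\to\infty}\frac1K\|\mathbf H\mathbf x_T-\mathbf H\varphi_\epsilon(\mathbf x^*)\|^2\le\frac{M^2}\delta\,\mathbb E\big[(1-|\varphi_\epsilon(\hat X)|)^2\big].$$
Because $a^*>0$, we have $\varphi_\epsilon(\hat X)\to\operatorname{sgn}(\hat X)=\operatorname{sgn}(Z)$ almost surely as $\epsilon\to0$. The right-hand side therefore tends to zero.

Apply Proposition 1(ii) to $\varphi_\epsilon$ and let $\epsilon\to0$ along a sequence. By dominated convergence, the limiting gain of $\mathbf H\mathbf x_T$ is $\mathbb E|Z|/(\delta\tau_*)=\bar\alpha$, and its limiting power is
$$\bar\alpha^2+\delta^{-1}\mathbb E\big[(\operatorname{sgn}(\hat X)-\bar\alpha\hat X)^2\big]=\bar\alpha^2+\bar\beta.\qquad∎$$

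### 4.3. Proof of Proposition 3

Let $\alpha_N=\langle\mathbf s,\mathbf H\mathbf x_T\rangle$ and $\mathbf d=\mathbf H\mathbf x_T-\alpha_N\mathbf s$. Then $\mathbf d\perp\mathbf s$. By Proposition 2, $\alpha_N\to\bar\alpha$ and $\|\mathbf d\|^2/K\to\bar\beta$ almost surely.

Condition on $\mathbf s$, and let $\mathbf U$ be orthogonal with $\mathbf U\mathbf s=\mathbf s$. Replacing $\mathbf H$ by $\mathbf U\mathbf H$ preserves its law and the objective of (1). It thus leaves $\mathbf x_T$ unchanged and sends $\mathbf d$ to $\mathbf U\mathbf d$. Hence $\mathbf d=\|\mathbf d\|\mathbf e$, with $\mathbf e$ uniform on the unit sphere of $\mathbf s^\perp$. (If $\mathbf d=\mathbf 0$, draw $\mathbf e$ uniformly.)

Take $\zeta\sim\mathcal N(0,1)$ and a chi-distributed variable $\chi$ with $K-1$ degrees of freedom, independent of each other and of everything else. Given $\mathbf s$, the vector
$$\mathbf w=\chi\,\mathbf e+\zeta\,\mathbf s/\sqrt K$$
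is standard Gaussian, so it is independent of $\mathbf s$. Moreover,
$$\frac1K\|\mathbf H\mathbf x_T-\bar\alpha\mathbf s-\bar\beta^{1/2}\mathbf w\|^2=\Big(\alpha_N-\bar\alpha-\frac{\bar\beta^{1/2}\zeta}{\sqrt K}\Big)^2+\Big(\frac{\|\mathbf d\|-\bar\beta^{1/2}\chi}{\sqrt K}\Big)^2 .$$
Both terms vanish almost surely, since $\zeta/\sqrt K\to0$ and $\chi^2/K\to1$ by fourth moments and the Borel–Cantelli lemma. This proves Proposition 3 and completes the proof of Theorem 1. ∎
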